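\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[round]{natbib}
\SetKwComment{Comment}{/* }{ */}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\err}{err}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\hZ}{\hat{\mathcal{Z}}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{\bf Persistent Filtering:\\ Unbiased Likelihood Estimation from Linearly Many Simulations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
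\maketitle

\begin{abstract}
\noindent \emph{Particle filters} estimate the likelihood of a state-space model without bias, but they need order $T^2$ simulations to keep the relative error bounded over $T$ observations. We show that keeping past simulations, as \emph{persistent sampling} does for static targets, lowers this number to order $T$. In our \emph{persistent filter}, all particles draw their moves from shared pools of cached simulations, and no ancestral line examines the same simulation twice. The likelihood estimate is nonnegative and exactly unbiased for every data set. On data generated by the model, $O(T/\eps^2)$ simulations give mean absolute relative error $\eps$. The simulator is an arbitrary black box and the state space is general. We assume only upper bounds on the densities of the state and observation noise, with no mixing, stationarity, or smoothness. The rate is optimal among all algorithms. It becomes $T^2/\eps^2$ if the simulator may change with time or the data are arbitrary. For additive Gaussian noise in fixed dimension, we also obtain an unbiased estimator whose total running time is nearly linear.
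\end{abstract}

\section{Introduction}

\emph{Sequential Monte Carlo} (SMC) is the standard way to evaluate the likelihood of a nonlinear state-space model \citep{gordon,delmoral}. Because the estimate is unbiased, it can replace the likelihood in a Metropolis--Hastings algorithm without changing the posterior \citep{beaumont,ar}. This is \emph{particle marginal Metropolis--Hastings} (PMMH) \citep{adh}, which is widely used when the dynamics are available only through a simulator.

Its main limitation is cost. With $N$ particles and $T$ observations, the variance of the log-likelihood estimate is of order $T/N$ even when the model mixes rapidly \citep{cerou,berard}. PMMH needs this variance to stay bounded \citep{doucet}. One therefore takes $N\propto T$ and spends order $T^2$ simulations on each estimate, using every simulation at a single time step.

\citet{ks} proposed \emph{persistent sampling} (PS) to avoid similar waste in tempered SMC. PS keeps the particles of all iterations and reuses their cached likelihood values, so that a large ensemble costs arithmetic but no further model evaluations. They report much more accurate evidence estimates at equal cost, at the price of a bias. Their work raises two questions. Can persistence improve the \emph{order} of the cost of SMC? Must unbiasedness be given up?

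We answer both questions for state-space models. We construct a filter whose particles share the simulations of all iterations. It is exactly unbiased, and it reaches relative error $\eps$ on model-generated data with $O(T/\eps^2)$ simulations. If it is run online with a fixed number of new simulations per observation, the simulation term in its error bound grows like $\sqrt{\log T}$ instead of $\sqrt T$. We prove that no algorithm improves on $T/\eps^2$, and that order $T^2/\eps^2$ simulations are necessary when they cannot be shared across time. The saving of a factor $T$ is thus due to persistence itself.

The closest result is that of \citet{ltz}, who obtain an unbiased estimator from $O(T)$ simulations when the latent variables are \emph{independent}. We take from them the use of sampling without replacement, which goes back to the U-statistics of \citet{hoeffding}, and the practice of averaging the error over model-generated data. In the independent case they bound the variance, which is stronger than our first-moment bound. Their argument uses the factorization of the likelihood into $T$ expectations under one law, which a state-space model lacks. Our analysis bounds the information that the observations carry about the cached simulations. This is related to the bound of \citet{blanc} for subsampling queries with few possible answers. In our setting the answer includes the next state, which may identify a cached simulation exactly.

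Other approaches use more structure. Twisted filters approximate a look-ahead function \citep{whiteley}, and sequential quasi-Monte Carlo exploits regularity \citep{gerber}. The correlated pseudo-marginal method has a theory for random effects models, and for $d$-dimensional states it empirically needs about $T^{d/(d+1)}$ particles per step \citep{ddp}. Conditional particle filters can avoid the quadratic cost, but their parameter updates evaluate the density of the latent path \citep{yildirim}. Fixed and random grids \citep{kitagawa,rust} reuse evaluations across time and are biased. We know of no earlier subquadratic guarantee for unbiased likelihood estimation with a black-box simulator and dependent states.

Section \ref{sec:background} describes the model and the cost of standard filtering. Section \ref{sec:method} gives the algorithm and the theorems. Section \ref{sec:examples} works out examples, and Section \ref{sec:discussion} discusses limitations. All proofs are in Appendix A.

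\section{Background}\label{sec:background}

\subsection{State-Space Models with a Simulator}

Starting from a fixed $\xi_0$, the model generates, for $t=1,\dots,T$,
\begin{equation}\label{eq:model}
X_t\sim f_t(\cdot\,|\,\xi_{t-1}),\qquad \xi_t\sim\G(X_t,\cdot),\qquad Y_t\sim g_t(\cdot\,|\,\xi_t).
\end{equation}
All spaces are standard Borel. The \emph{simulator} $\G$ is a Markov kernel that we can only sample, such as a differential equation solver or an agent-based model. It does not depend on $t$. The \emph{noise densities} $f_t$ and $g_t$, taken with respect to $\sigma$-finite measures $dx$ and $dy$, can be evaluated, and $f_t$ can be sampled. For instance, the model $X_{t+1}=F(X_t)+\text{noise}$, $Y_t=H(X_t)+\text{noise}$ has $\xi_t=(F(X_t),H(X_t))$.

The likelihood of $y=y_{1:T}$ is $\Z(y)=\E\prod_{t}g_t(y_t|\xi_t)$. Following \citet{ks}, we measure cost by the number of expensive evaluations, here calls to $\G$, and count arithmetic on cached values separately. We measure accuracy by
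\begin{equation}
\err(\hZ)=\int\E\bigl|\hZ(y)-\Z(y)\bigr|\,dy .
\end{equation}
For a nonnegative unbiased estimator, this equals $\E|\hZ(Y)/\Z(Y)-1|$ with $Y$ drawn from the model independently of the algorithm.

\subsection{Particle Filtering}

At each time, the bootstrap filter resamples $N$ particles, moves them according to Eq.~\ref{eq:model}, and gives them weights $g_t(y_t|\xi_t^i)$. The product of the $T$ average weights is an unbiased estimate of $\Z(y)$. The same holds for any Markov chain and any nonnegative weight functions: the product of average weights is unbiased for the expected product of weights along the chain \citep{delmoral}.

The filter makes $NT$ calls. If $\G$ tosses a fair coin that is observed exactly, the relative variance is $(1+1/N)^T-1$. Thus the quadratic cost appears even in the simplest model.

\subsection{Recycling}

One could instead toss the coin $M$ times and use the empirical frequency at all $T$ steps. This estimate is biased, because its expansion contains products in which one toss appears several times. Averaging only over products of distinct tosses removes the bias \citep{ltz}. Below we impose this restriction along each ancestral line of a filter, while different lines share simulations freely.

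\section{Method}\label{sec:method}

\subsection{Persistent Filtering}

Let $\Gamma$ be a measurable set of simulator outputs with $\xi_0\in\Gamma$, and suppose that $f_t(x|\xi)\le Aq(x)$ for $\xi\in\Gamma$, where $q$ is a probability density. A \emph{record} is a pair $c=(x,\xi')$ with $x\sim q$ and $\xi'\sim\G(x,\cdot)$. We call $\xi'$ its output and write $\mu$ for the law of a record.

The filter keeps two \emph{pools} $\D^0$ and $\D^1$ of independent records. Iteration $t$ uses the first $M_t$ records of pool $t \bmod 2$, where $M_1\le\dots\le M_T$. A particle is a triple $s=(\xi,U^0,U^1)$, in which $U^e$ lists the indices in pool $e$ that its ancestral line has examined. Algorithm \ref{alg} gives the pseudocode. Congruences below are modulo 2.

\subsubsection{Resampling}

Each of $N$ particles independently chooses a parent with probability proportional to its weight, and inherits the whole triple.

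\subsubsection{Moving}

Let $e\equiv t$. A particle at $\xi$ examines the indices in $\{1,\dots,M_t\}\setminus U^e$ in uniformly random order, adding each to $U^e$. It accepts a record $c=(x,\xi')$ with probability
\begin{equation}\label{eq:accept}
a_t(\xi,c)=\frac{f_t(x|\xi)}{4Aq(x)}\le\frac14,\qquad\text{so that}\qquad \int a_t(\xi,c)\,\mu(dc)=p:=\frac1{4A}.
\end{equation}
It stops at the first acceptance and moves to $\xi'$. The move \emph{fails} if $\bar\tau$ records are rejected, if the indices run out, or if $\xi'\notin\Gamma$. Moving makes no call to the simulator.

\subsubsection{Reweighting}

A particle has weight $w_t^i=g_t(y_t|\xi_t^i)$, or $0$ if its move failed. We set $\hZ_0=1$ and $\hZ_t=\hZ_{t-1}N^{-1}\sum_iw_t^i$. If all weights vanish, all later $\hZ_t$ are zero.

One additional path accounts for failed moves. Draw $\xi^\circ_{1:T}$ from Eq.~\ref{eq:model}, and independent geometric variables $\tau^\circ_{1:T}$ on $\{1,2,\dots\}$ with success probability $p$. Let $E^\circ$ be the event that
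\begin{equation}\label{eq:event}
\xi_t^\circ\in\Gamma,\qquad \tau_t^\circ\le\bar\tau,\qquad \sum_{k\le t,\ k\equiv t}\tau_k^\circ\le M_t\qquad\text{for all }t\le T.
\end{equation}
The final estimate is
\begin{equation}\label{eq:estimate}
\hZ=\hZ_T+(1-\ind_{E^\circ})\prod_{t=1}^Tg_t(y_t|\xi_t^\circ).
\end{equation}

\begin{algorithm}[hbt!]
\caption{Persistent Filter}\label{alg}
\KwData{Observations $y_{1:T}$, number of particles $N$, pool sizes $M_{1:T}$, cap $\bar\tau$}
\KwResult{Likelihood estimate $\hZ$}
$\hZ_0\gets1$; $s_0^i\gets(\xi_0,\emptyset,\emptyset)$ and $w_0^i\gets1$ for all $i$\;
\For{$t\gets1$ \KwTo $T$}{
 Extend pool $t\bmod2$ to $M_t$ records \Comment*[r]{Simulator calls}
 \For{$i\gets1$ \KwTo $N$}{
  Draw $j$ with probability proportional to $w_{t-1}^j$ \Comment*[r]{Resample}
  Obtain $s_t^i$ from $s_{t-1}^j$ using Eq.~\ref{eq:accept} \Comment*[r]{Move}
  $w_t^i\gets g_t(y_t|\xi_t^i)$, or $0$ on failure \Comment*[r]{Reweight}
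 }
 $\hZ_t\gets\hZ_{t-1}N^{-1}\sum_iw_t^i$\;
 \lIf{$\hZ_t=0$}{set $\hZ_T\gets0$ and leave the loop}
}
Compute $\hZ$ from Eq.~\ref{eq:estimate} \Comment*[r]{$T$ further calls}
\end{algorithm}

\subsection{Bias and Accuracy}

Let $\eta$ be the probability, under Eq.~\ref{eq:model}, that $\xi_t\notin\Gamma$ for some $t\le T$. The set $\Gamma$ serves only to handle unbounded models. If it is the whole space, then $\eta=0$.

\begin{theorem}[Unbiasedness and Accuracy]\label{thm:main}
Assume Conditions \ref{C1} and \ref{C2} below, and let $M_t\ge16At$ for all $t$. Algorithm \ref{alg} makes at most $2M_T+T$ simulator calls. Its output is nonnegative, $\E\hZ(y)=\Z(y)$ for every $y$, and
\begin{equation}\label{eq:main}
\err(\hZ)\le170A\sqrt{B\sum_{t=1}^T\frac1{M_t}}+8\sqrt{\frac{ABT}N}+2Te^{-\bar\tau/(4A)}+4\eta .
\end{equation}
The same error bound holds for $\hZ_T$.
\end{theorem}

\begin{condition}[State noise envelope]\label{C1}
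There are a known constant $A$ and a probability density $q$, which can be sampled and evaluated, such that $f_t(x|\xi)\le Aq(x)$ for all $t$, $x$ and $\xi\in\Gamma$.
\end{condition}

\begin{condition}[Observation noise envelope]\label{C2}
There are a constant $B$ and probability densities $r_t$ such that $g_t(y|\xi)\le Br_t(y)$ for all $t$, $y$ and $\xi\in\Gamma$.
\end{condition}

Neither condition restricts $\G$ or bounds a density from below. The hidden chain may be periodic, reducible, or arbitrarily slow to mix.

\medskip
\noindent\textbf{Interpretation:} Let $\eps\le1$ and $\eta\le\eps/16$. Choose
\[
M_t=\bigl\lceil680^2A^2BT/\eps^2\bigr\rceil,\qquad N=\bigl\lceil32^2ABT/\eps^2\bigr\rceil,\qquad\bar\tau=\bigl\lceil4A\log(8T/\eps)\bigr\rceil .
\]
Then $\err(\hZ)\le\eps$, at a cost of $O(A^2BT/\eps^2)$ calls. The number of particles is still proportional to $T$, but the number of calls no longer depends on it. Alternatively, the online choice $M_t=mt$ adds at most $2m$ records per observation, and the first term of Eq.~\ref{eq:main} is at most $170A\sqrt{B(1+\log T)/m}$.

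The proof shows that data generated from the pools reveal little about the pools. The hidden states reveal a great deal, since each is the output of a record. Alternating the pools resolves this: we condition on the states taken from one pool, so that each record of the other is seen only through noise. The factor $4$ in Eq.~\ref{eq:accept} limits the information carried by the number of rejections. Finally, a maximal inequality controls the effect of the sets $U^e$, which the particles never forget.

\subsection{Optimality}

The next theorem applies to every algorithm, biased or not, that knows $f_t$ and $g_t$, sees the data, and calls the simulator adaptively at inputs of its choice.

\begin{theorem}[Lower Bounds]\label{thm:lower}
There is a universal $c>0$ such that the following hold for $\eps\le10^{-7}$.
\begin{enumerate}
\item[(a)] Let $K$ divide $T$. There is a finite family of models, differing only in $\G$, with $A=K$, $B=2$ and $\eta=0$, such that any algorithm with $\err(\hZ)\le\eps$ on all of them makes at least $cKT/\eps^2$ expected calls on one of them.
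\item[(b)] There are two models, differing only in $\G$, with $A=1$, $B=2$ and $\eta=0$, and a fixed sequence $y$, such that any algorithm with $\E|\hZ(y)/\Z(y)-1|\le\eps$ on both makes at least $cT^2/\eps^2$ expected calls on one of them.
\end{enumerate}
\end{theorem}

\noindent\textbf{Interpretation:} By Theorem \ref{thm:main} and part (a) with $K=1$, the simulation complexity is $\Theta(T/\eps^2)$ for fixed $A\ge1$ and $B\ge2$ when $\eta=0$. Unbiasedness therefore costs at most a constant factor. For $K=T$, the family consists of independent observations with a separate simulator at each time. Hence any method whose guarantee also covers time-dependent simulators needs order $T^2/\eps^2$ calls. Part (b) shows that the average over the data cannot be dropped. It extends to all algorithms an obstruction that \citet{ltz} found for their own estimators.

\subsection{Running Time}

Algorithm \ref{alg} examines at most $NT\bar\tau$ records. Each examination takes $O(\log M_T)$ operations if the sets $U^e$ are stored as balanced trees with shared subtrees. Its arithmetic is thus quadratic in $T$, up to logarithms. For Gaussian noise, a different use of cached simulations removes this cost too. We count real arithmetic, elementary functions, and standard random variates as unit operations.

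\begin{theorem}[Nearly Linear Time]\label{thm:time}
Let $\xi_t\in\mathbb R^{d}\times\mathbb R^{d'}$, with $d,d'\ge1$ and $D=d+d'$. Suppose that $(X_{t+1},Y_t)$ has law $\mathcal N(\xi_t,I_D)$ given $\xi_t$, with arbitrary $\G$ and any law for $X_1$ that can be sampled. Let $\eps\le1$, and let $R$ satisfy $\PP(\max_{1\le t\le T}\|\xi_t\|_\infty>R)\le\eps/16$. Put $\ell=\log(16T/\eps)$. There is a nonnegative estimator, unbiased for every $y$, with $\err(\hZ)\le\eps$ and
\[
O_D\bigl(T\eps^{-2}(R\sqrt\ell+\ell)^{3D}\bigr)
\]
simulator calls and operations in total.
\end{theorem}

Other known nonsingular covariances for the two noises reduce to this case by a linear change of variables.

\subsection{Posterior Inference}

Now let the model depend on a parameter $\theta$ with prior $\pi(\theta)$ and posterior $\mathcal P(\theta)\propto\pi(\theta)\Z_\theta(y)$.

\begin{corollary}[Posterior Inference]\label{cor}
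Suppose that Theorem \ref{thm:main} applies for every $\theta$, with the right side of Eq.~\ref{eq:main} at most $\eps$. Let the data follow the prior predictive law.
\begin{enumerate}
\item[(a)] PMMH with an independent run of Algorithm \ref{alg} at each proposal targets $\mathcal P$ exactly. For any proposal density, its stationary chain can be coupled with the stationary chain that uses the exact likelihood, so that their parameters agree for $n$ iterations with probability at least $1-3n\eps$.
\item[(b)] Suppose that $\G$ and $q$ do not depend on $\theta$. Generate the pools once, and run PMMH with $\hZ_T$ and no further simulator calls. Its target is within expected total variation distance $\eps$ of $\mathcal P$.
\end{enumerate}
\end{corollary}

In case (b), if $A$ and $B$ are uniform in $\theta$, the whole analysis takes $O(T/\eps^2)$ simulations, whatever the dimension of $\theta$ or the length of the chain.

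\section{Examples}\label{sec:examples}

We evaluate the constants for three classes of models. These are analytic examples, and we report no numerical experiments.

\subsection{Finite-State Simulators}

Consider a model with $K$ states whose transition probabilities are unknown but can be simulated, such as an epidemic in a closed population. Let $\xi_t$ be the state returned by the simulator, and set $X_{t+1}=\xi_t$. With $q$ uniform and $r_t$ the average of the $K$ observation densities, the conditions hold with $A=B=K$ and $\eta=0$. So $O_K(T/\eps^2)$ calls suffice, uniformly over all transition matrices. Lemma \ref{lem:finite} attains the same order in total running time.

\subsection{Nonlinear Dynamics with Gaussian Noise}

In the setting of Theorem \ref{thm:time}, let $X_1$ be standard normal and $\Gamma=[-R,R]^D$. Integrating the pointwise supremum of the Gaussian densities gives
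\[
A=\bigl(1+2R/\sqrt{2\pi}\bigr)^{d},\qquad B=\bigl(1+2R/\sqrt{2\pi}\bigr)^{d'}.
\]
If $\sup_t\E e^{b\|\xi_t\|_\infty}<\infty$ for some $b>0$, a union bound allows $R=O(\log(T/\eps))$. The number of calls in Theorem \ref{thm:main} and the running time in Theorem \ref{thm:time} are then $T/\eps^2$ times a power of $\log(T/\eps)$. The dynamics may be random or discontinuous.

\subsection{Stochastic Volatility}

Keep the Gaussian state noise, but let $Y_t\sim\mathcal N(0,e^{H_t})$, where $H_t$ is the last coordinate of $\xi_t$. For $|H_t|\le R$, the supremum of the observation densities has integral $B=1+2R/\sqrt{2\pi e}$. Under the same moment condition, Theorem \ref{thm:main} again requires nearly linearly many calls.

\section{Discussion}\label{sec:discussion}

Keeping past simulations changes the cost of likelihood estimation in state-space models from quadratic to linear. The linear rate is optimal, and it is compatible with exact unbiasedness, which only requires that each ancestral line avoid its own past. Our results concern this use of persistence in filtering. They do not analyze the tempered algorithm of \citet{ks}.

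There are four limitations. First, the accuracy guarantee is for model-generated data. Under misspecification the estimate remains unbiased, but by Theorem \ref{thm:lower}(b) the saving can disappear for every algorithm. Second, $A$ and $B$ typically grow exponentially with the dimension and are large when the noise is small. Theorem \ref{thm:lower}(a) forces at least linear dependence on $A$, while our upper bound is quadratic. Third, we bound the first absolute moment of the error. This controls PMMH over finite horizons, but does not bound its asymptotic variance. Fourth, for general noise densities the saving is in simulations, so it matters when the simulator dominates the running time.

The most useful extension would be to replace $q$ by a mixture learned from past iterations, as PS does, while retaining unbiasedness. The constant $A$ might then reflect only the states that the filter visits.

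\section*{Appendix A\quad Proofs}

We write $\|\cdot\|_{TV}$ for the largest difference in the probability of an event. We repeatedly use $\KL\le\chi^2$ and Pinsker's inequality $\|P-P'\|_{TV}^2\le\KL(P\|P')/2$. Note that $A,B\ge1$.

\subsection*{A.1 Pooled Chains and Unbiasedness}

\noindent\textbf{Reduction to Global Envelopes.}
For $\xi\notin\Gamma$, redefine $f_t(\cdot|\xi)=q$ and $g_t(\cdot|\xi)=r_t$. Both conditions now hold for all $\xi$, and neither $\hZ_T$ nor $\eta$ changes. The two models can be coupled until the first exit from $\Gamma$, so the new likelihood $\Z'$ satisfies
\begin{equation}\label{eq:modified}
\int|\Z-\Z'|\,dy\le2\eta .
\end{equation}
Sections A.1--A.3 use the modified model, except that $\xi^\circ$ still follows the original one. Let $\nu_t(\cdot|\xi)$ be the law of $\xi_t$ given $\xi_{t-1}=\xi$.

\medskip
\noindent\textbf{Pooled Chains.}
For $S\subseteq\{0,1\}$, the \emph{$S$-chain} is a single path $s_t=(\xi_t,U_t^0,U_t^1)$, started from $(\xi_0,\emptyset,\emptyset)$, together with observations. At step $t$ it forms a \emph{stream} of records $C_1,C_2,\dots$ as follows. If the parity $e$ of $t$ belongs to $S$, the stream lists the records of $\D^e$ with indices in $\{1,\dots,M_t\}\setminus U^e_{t-1}$ in random order, followed by fresh draws from $\mu$. Otherwise the whole stream is fresh. The chain examines the stream using Eq.~\ref{eq:accept} until the first acceptance, at position $\tau_t$. It adds the examined indices to $U^e$, lets $\xi_t$ be the accepted output, and draws $Y_t\sim g_t(\cdot|\xi_t)$.

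Let $\mathcal H_t$ consist of the indices and values of the records examined in steps $1,\dots,t$, together with $\tau_{1:t}$ and $Y_{1:t}$. An index is chosen without looking at its record, and no index is examined twice. Induction over the examinations gives the following property.
\begin{quote}
(F) Given $\mathcal H_t$, the unexamined records of both pools are independent with law $\mu$.
\end{quote}
Given $\mathcal H_{t-1}$, the stream of step $t$ is therefore i.i.d., and
\[
\PP(\tau_t=k,\ \xi_t\in d\xi\mid\mathcal H_{t-1})=(1-p)^{k-1}p\,\nu_t(d\xi|\xi_{t-1}).
\]
So, after averaging over the pools, $(\xi,Y)$ follows the model, and the $\tau_t$ are i.i.d.\ geometric and independent of it. The sum $\sigma_t=\sum_{k\le t,\,k\equiv t}\tau_k$ has mean at most $4At\le M_t/4$ and variance at most $16A^2t\le AM_t$. By Chebyshev's inequality,
\begin{equation}\label{eq:cheb}
\PP(\sigma_t>M_t/2)\le16A/M_t .
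\end{equation}

\medskip
\noindent\textbf{Unbiasedness.}
Say that step $t$ of the $\{0,1\}$-chain \emph{fails} if $\tau_t>\bar\tau$, if it examines a fresh record, or if $\xi_t\notin\Gamma$. No step fails exactly when Eq.~\ref{eq:event} holds for $(\xi,\tau)$. The probability of some failure is thus at most
\begin{equation}\label{eq:fail}
\eta':=\eta+Te^{-p\bar\tau}+16A\sum_tM_t^{-1}.
\end{equation}
Given the pools, Algorithm \ref{alg} is a bootstrap filter for this chain with zero weight on failure. Applying the unbiasedness of that filter and averaging over the pools gives
\[
\E\hZ_T(y)=\E\Bigl[\ind_{E^\circ}\prod_tg_t(y_t|\xi_t^\circ)\Bigr],
\]
since the original and modified models agree on paths in $\Gamma$. Adding the second term of Eq.~\ref{eq:estimate} proves $\E\hZ(y)=\Z(y)$. The same argument at time $t$ gives
\begin{equation}\label{eq:mass}
\int\E\hZ_t\,dy_{1:t}\le1 .
\end{equation}

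\subsection*{A.2 Information Carried by the Pools}

The first lemma shows that $n$ unused records are worth $pn$ independent draws from $\nu_t$.

\begin{lemma}\label{lem:var}
Fix $t$ and $\xi$, and put $\nu=\nu_t(\cdot|\xi)$. Form a stream from $n$ i.i.d.\ records in random order, followed by fresh ones. For a bounded function $h$, let $\hat v$ be the conditional mean of $h$ at the accepted output, given the $n$ records. Then $\E\hat v=\nu(h)$ and
\[
\Var\hat v\le\min\{1,1/(pn)\}\Var_\nu h .
\]
\end{lemma}

\begin{proof}
The accepted output has law $\nu$. This gives the mean and, by Jensen's inequality, the bound when $pn\le1$. Let $pn>1$. Center $h$, regard it as a function of the record, and write $a=a_t(\xi,\cdot)$ and $s^2=\Var_\nu h$. Then $\mu(ah)=0$, and the fresh records contribute nothing to $\hat v$. Ordering the records by independent uniform arrival times gives
\[
\hat v=\sum_{i=1}^na_ih_i\int_0^1\prod_{j\ne i}(1-ua_j)\,du ,
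\]
where $a_i,h_i$ are the values at record $i$. Put $\psi(u,v)=\mu((1-ua)(1-va))$. Since $\mu(ah(1-ua))=-u\mu(a^2h)$,
\[
\E\hat v^2=n\mu(a^2h^2)\iint\psi^{n-1}\,du\,dv+n(n-1)\mu(a^2h)^2\iint uv\,\psi^{n-2}\,du\,dv .
\]
The bound $a\le1/4$ gives $9/16\le\psi\le e^{-7p(u+v)/8}$ and $\mu(a^2h^2)\le ps^2/4$. It also gives $\mu(a^2h)^2\le\mu(a^2)\mu(a^2h^2)\le p^2s^2/16$. Hence
\[
\frac{\E\hat v^2}{s^2}\le\frac{4pn}9\Bigl(\frac8{7pn}\Bigr)^2+\frac{16(pn)^2}{81}\Bigl(\frac8{7pn}\Bigr)^4\le\frac{0.59}{pn}+\frac{0.34}{(pn)^2}\le\frac1{pn}.\qedhere
\]
\end{proof}

Given the stream $C=(C_1,C_2,\dots)$ of step $t+1$, the value $\xi_t=\xi$ affects the future only through $(Y_t,\tau_{t+1})$. This pair has density
\begin{equation}\label{eq:h}
h_{y,k}(\xi)=g_t(y|\xi)\,a_{t+1}(\xi,C_k)\prod_{i<k}\bigl(1-a_{t+1}(\xi,C_i)\bigr).
\end{equation}
The next lemma bounds the information in this pair. We use the convention $0/0=0$.

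\begin{lemma}\label{lem:cap}
If the $C_i$ are i.i.d.\ with law $\mu$, then for every fixed probability measure $\nu$,
\[
\E\sum_{k\ge1}\int\frac{\nu(h_{y,k}^2)}{\nu(h_{y,k})}\,dy\le\frac{12}5AB .
\]
\end{lemma}

\begin{proof}
Fix $y$, $k$ and $C_k$. Write $h_{y,k}=w\Pi$, where $\Pi$ is the product over $i<k$ in Eq.~\ref{eq:h}, so that $w\le Br_t(y)/4$. We may assume $\nu(w)>0$. Let $\nu_w$ be the probability measure proportional to $w\nu$, which does not depend on $C_1,\dots,C_{k-1}$. By Jensen's inequality,
\[
\frac{\nu(w^2\Pi^2)}{\nu(w\Pi)}\le\frac{Br_t(y)}4\,\frac{\nu_w(\Pi^2)}{\nu_w(\Pi)}\le\frac{Br_t(y)}4\iint\frac{\Pi(\xi)^2}{\Pi(\xi')}\,\nu_w(d\xi)\,\nu_w(d\xi').
\]
For $a,a'\in[0,1/4]$ we have $(1-a)^2/(1-a')\le1-\frac74a+\frac43a'$. Both acceptance probabilities have mean $p$, so $\E[\Pi(\xi)^2/\Pi(\xi')]\le(1-5p/12)^{k-1}$. Summing over $k$ and integrating over $y$ gives $(B/4)\cdot12/(5p)=12AB/5$.
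\end{proof}

Let $\F_t$ be generated by the two pools and all variables of steps $1,\dots,t$. Let $\beta_t^S(y_{t+1:T}|s_t)$ be the density of $Y_{t+1:T}$ given $\F_t$ in the $S$-chain, with $\beta_T^S=1$. It depends only on $\xi_t$ and on $\D^e$ and $U_t^e$ for $e\in S$. In particular, $\beta_t:=\beta_t^\emptyset$ is the usual backward function of the model, and $\beta_0=\Z'$. When arguments are omitted, these functions are evaluated at $Y_{t+1:T}$ and $s_t$. Define
\[
\delta_e=\Bigl(29A^2B\sum_{1\le t\le T,\ t\equiv e}M_t^{-1}\Bigr)^{1/2},\qquad\delta=\delta_0+\delta_1 .
\]

\begin{lemma}[Removing one pool]\label{lem:remove}
Let $e\in S$ and $S'=S\setminus\{e\}$. Call $0$ and the times $t\not\equiv e$ \emph{checkpoints}. Let $P$ be the joint law of the pools and the $S$-chain. There is a law $P'$ on the same space, with the same law for the pools and $\|P-P'\|_{TV}\le\delta_e$, such that:
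\begin{enumerate}
\item[(a)] Under $P'$, given $\F_t$ at a checkpoint, the later observations and the values of $(\xi,U^{1-e})$ at later checkpoints are jointly distributed as in the $S'$-chain.
\item[(b)] $P(\beta_t^S>4\beta_t^{S'}\text{ at some checkpoint})\le3\delta_e$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Construction.} For each $t\ge1$ with $t\equiv e$, steps $t$ and $t+1$ can be generated under $P$ in the following order, given $\F_{t-1}$.
\begin{enumerate}
\item Draw the stream of step $t+1$, with its indices. This does not involve step $t$, which uses the other pool.
\item Draw $(Y_t,\tau_{t+1})$ from its conditional density $\hat v(y,k)$, the mean of $h_{y,k}(\xi_t)$ under the pooled move.
\item Draw the remaining variables of step $t$ from their conditional law, defined arbitrarily where $\hat v=0$.
\item Read $\xi_{t+1}$ and $U_{t+1}^{1-e}$ from the stream and $\tau_{t+1}$, and draw $Y_{t+1}$.
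\end{enumerate}
Define $P'$ by replacing $\hat v$ in the second stage with $v(y,k)=\int h_{y,k}(\xi)\,\nu_t(d\xi|\xi_{t-1})$ and changing nothing else. If $t=T$, use $Y_T$ alone and $h_y=g_T(y|\cdot)$. The density $v$ is the one produced by a fresh stream at step $t$. Under $P'$, the variables of the third stage do not affect any later first, second or fourth stage. This proves (a).

\medskip
\noindent\textbf{Divergence.} By the chain rule, $\KL(P\|P')=\sum_{t\equiv e}\E_P\KL(\hat v\|v)$. Condition on $\mathcal H_{t-1}$. This determines $\nu=\nu_t(\cdot|\xi_{t-1})$ and the number $n$ of unused records available at step $t$. By (F), these records and the values in the stream of step $t+1$ are all independent with law $\mu$. Apply Lemma \ref{lem:var} given the stream, and then Lemma \ref{lem:cap}:
\[
\E_P\bigl[\KL(\hat v\|v)\mid\mathcal H_{t-1}\bigr]\le\E_P\Bigl[\sum_k\int\frac{(\hat v-v)^2}{v}\,dy\Bigm|\mathcal H_{t-1}\Bigr]\le\frac{12}5AB\min\Bigl\{1,\frac1{pn}\Bigr\}.
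\]
For $t=T$, use $\int\nu(h_y^2)/\nu(h_y)\,dy\le B$ in place of Lemma \ref{lem:cap}. Since $n\ge M_t-\sigma_t$, Eq.~\ref{eq:cheb} bounds the mean of the minimum by $8A/M_t+16A/M_t$. Thus $\KL(P\|P')\le58A^2B\sum_{t\equiv e}M_t^{-1}$. It follows that $P\ll P'$ and $\|P-P'\|_{TV}\le\delta_e$.

\medskip
\noindent\textbf{Maximal Inequality.} At a checkpoint, let $L_t$ and $L_t^Y$ be the densities $dP/dP'$ on $\F_t$ and on $\F_t\vee\sigma(Y_{1:T})$. Both families of $\sigma$-fields are increasing. By (a), $L_t^Y=L_t\beta_t^S/\beta_t^{S'}$ holds $P$-almost surely.

Let $E_1=\{\min_tL_t<1/2\}$ and $E_2=\{\max_tL_t^Y>2\}$. Stopping at the first crossing gives $P(E_1)\le P'(E_1)/2$ and $P'(E_2)\le P(E_2)/2$. Therefore
\[
P(E_1)\le P'(E_1)-P(E_1)\le\delta_e,\qquad P(E_2)\le2\bigl(P(E_2)-P'(E_2)\bigr)\le2\delta_e .
\]
Outside these events, $\beta_t^S/\beta_t^{S'}\le4$ at every checkpoint.
\end{proof}

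Write $\beta_t^{01}$ for $\beta_t^{\{0,1\}}$. Apply Lemma \ref{lem:remove} twice to the joint law of the pools and the observations, removing one pool each time. This gives
\begin{equation}\label{eq:pools}
\int\E\bigl|\beta_0^{01}(y)-\Z'(y)\bigr|\,dy\le2\delta .
\end{equation}

\begin{lemma}[Domination at all times]\label{lem:dom}
In the $\{0,1\}$-chain, with probability at least $1-10\delta$, we have $\beta_t^{01}\le32\beta_t$ for all $1\le t\le T$.
\end{lemma}

\begin{proof}
Fix $e$ and first consider the $\{e\}$-chain. Let $H$ be the event that $\beta_t^{\{e\}}>4\beta_t$ for some $t\not\equiv e$. Lemma \ref{lem:remove}(b) gives $\PP(H)\le3\delta_e$. By Doob's inequality, with probability at least $1-6\delta_e$, the martingale $\PP(H\mid\F_t,Y_{1:T})$ never exceeds $1/2$.

On that event, let $t\equiv e$ with $t<T$. Step $t+1$ uses a fresh stream, so Bayes' rule gives
\begin{align*}
\frac12&\le\PP\bigl(\beta_{t+1}^{\{e\}}\le4\beta_{t+1}\bigm|\F_t,Y_{1:T}\bigr)\\
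&=\frac1{\beta_t^{\{e\}}}\int g_{t+1}(Y_{t+1}|\xi')\,\beta_{t+1}^{\{e\}}\,\ind\bigl\{\beta_{t+1}^{\{e\}}\le4\beta_{t+1}\bigr\}\,\nu_{t+1}(d\xi'|\xi_t)\le\frac{4\beta_t}{\beta_t^{\{e\}}},
\end{align*}
where the functions under the integral are evaluated at $(\xi',U_t^e)$. Hence the event that $\beta_t^{\{e\}}>8\beta_t$ for some $t\equiv e$ has probability at most $6\delta_e$.

This event depends only on the pools, the observations, and $(\xi_t,U_t^e)$ for $t\equiv e$. Apply Lemma \ref{lem:remove} to $S=\{0,1\}$, removing pool $1-e$, so that these times are checkpoints. By part (a), the event has probability at most $6\delta_e+\delta_{1-e}$ in the $\{0,1\}$-chain. By part (b), $\beta_t^{01}\le4\beta_t^{\{e\}}$ for all $t\equiv e$, except with probability $3\delta_{1-e}$. Summing $6\delta_e+4\delta_{1-e}$ over $e$ completes the proof.
\end{proof}

\subsection*{A.3 Accuracy}

\begin{proof}[Proof of Eq.~\ref{eq:main}]
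\textbf{A Martingale Below the Estimator.} Fix the pools $\D$ and the data $y$. Call step $t$ \emph{good} if it does not fail and $\beta_t^{01}(y_{t+1:T}|s_t)\le32\beta_t(y_{t+1:T}|\xi_t)$. Taking expectations over the moves of the $\{0,1\}$-chain, define
\[
\gamma_t(s)=\E\Bigl[\prod_{k>t}g_k(y_k|\xi_k)\ind\{\text{step $k$ is good}\}\Bigm|\D,\ s_t=s\Bigr]\le\beta_t^{01}(y_{t+1:T}|s).
\]
Let $\chi_t^i$ indicate that all steps on the ancestral line of particle $i$ at time $t$ are good. Put $V_0=\gamma_0(s_0)$ and
\[
V_t=\hZ_{t-1}\,\frac1N\sum_{i=1}^N\chi_t^i\,g_t(y_t|\xi_t^i)\,\gamma_t(s_t^i),
\]
with $V_t=0$ if $\hZ_{t-1}=0$. Given the past of the filter, the summands are i.i.d.\ with mean
\[
\frac{\sum_jw_{t-1}^j\chi_{t-1}^j\gamma_{t-1}(s_{t-1}^j)}{\sum_jw_{t-1}^j}=\frac{V_{t-1}}{\hZ_{t-1}} .
\]
Thus $V_t$ is a martingale, with $V_T\le\hZ_T\le\hZ$ and $V_0\le\beta_0^{01}(y)$.

The integral $\int\E V_0\,dy$ is the probability that all steps of the $\{0,1\}$-chain are good for its own observations. By Eq.~\ref{eq:fail} and Lemma \ref{lem:dom}, it is at least $1-\eta'-10\delta$. Since $\E\hZ$ and $\E\beta_0^{01}$ integrate to one,
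\begin{equation}\label{eq:lost}
\int\E|\hZ-V_T|\,dy\le\eta'+10\delta,\qquad\int\E|\beta_0^{01}-V_0|\,dy\le\eta'+10\delta .
\end{equation}
The first bound also holds with $\hZ_T$ in place of $\hZ$.

\medskip
\noindent\textbf{Fluctuations.} Let $\bar\beta_t$ be the density of $Y_{t+1:T}$ in the model restarted from $X_{t+1}\sim q$, with $\bar\beta_T=1$. Condition \ref{C1} gives $\beta_t\le A\bar\beta_t$. So every summand of $V_t$ is at most
\[
m_t(y_{t:T})=32AB\,r_t(y_t)\,\bar\beta_t(y_{t+1:T}),\qquad\text{where}\qquad\int m_t\,dy_{t:T}=32AB .
\]
The conditional variance of $V_t$ is therefore at most $\hZ_{t-1}m_tV_{t-1}/N$. The martingale property and $\log u\le u-1$ give
\[
\E\Bigl[V_T\log\frac{V_T}{V_0}\Bigr]=\sum_{t=1}^T\E\Bigl[V_t\log\frac{V_t}{V_{t-1}}\Bigr]\le\sum_{t=1}^T\E\frac{(V_t-V_{t-1})^2}{V_{t-1}}\le\frac1N\sum_{t=1}^Tm_t\E\hZ_{t-1}.
\]
Average over the pools and integrate over $y$. Since $\E\hZ_{t-1}$ depends only on $y_{1:t-1}$, Eq.~\ref{eq:mass} bounds the result by $32ABT/N$. The measures with densities $V_T$ and $V_0$ have equal mass, at most one. Pinsker's inequality gives
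\begin{equation}\label{eq:fluct}
\int\E|V_T-V_0|\,dy\le8\sqrt{ABT/N}.
\end{equation}

\medskip
\noindent\textbf{Conclusion.} Combining Eqs.~\ref{eq:modified}, \ref{eq:pools}, \ref{eq:lost} and \ref{eq:fluct},
\[
\err(\hZ)\le22\delta+2\eta'+2\eta+8\sqrt{ABT/N}.
\]
Put $x=A(B\sum_tM_t^{-1})^{1/2}$, so that $\delta\le\sqrt{58}\,x$. The error is always at most $2$, so we may assume $x\le1/85$. Then $22\delta+32A\sum_tM_t^{-1}\le168x+32x^2\le170x$. This proves Eq.~\ref{eq:main} for both $\hZ$ and $\hZ_T$, and completes the proof of Theorem \ref{thm:main}.
\end{proof}

\subsection*{A.4 Lower Bounds}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\textbf{The Models.} Let $X_t$ cycle through $1,\dots,K$. For $s\in\{\pm1\}^K$, let the simulator at input $k$ return a sign with mean $\lambda s_k$, and let $Y_t=\xi_t$. Uniform envelopes give $A=K$ and $B=2$. With $S_k=\sum_{t:X_t=k}y_t$ and $\alpha=\operatorname{artanh}\lambda\ge\lambda$,
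\[
\Z_s(y)=2^{-T}(1-\lambda^2)^{T/2}\exp\Bigl(\alpha\sum_ks_kS_k\Bigr).
\]
For part (a), take $\lambda=45000\,\eps/\sqrt T$, so that $\lambda\sqrt T\le1/48$. Draw $s$ uniformly, and let $n$ be the expected number of calls, which we may assume finite.

\medskip
\noindent\textbf{Information.} Let $\mathcal T$ consist of the data, the algorithm's randomness, and the results of its calls. The likelihood of $\mathcal T$ factorizes over $k$, so the $s_k$ are conditionally independent given $\mathcal T$. Let $u_k$ be their conditional means. Each toss has divergence at most $\lambda^2$ from a fair toss. By the chain rule, the mutual information between $s$ and $\mathcal T$ is at most $(T+n)\lambda^2$. Pinsker's inequality then gives
\begin{equation}\label{eq:info}
\sum_k\E u_k^2\le2(T+n)\lambda^2 .
\end{equation}

Let $s'$ be a conditionally independent draw from the posterior, and put $\Delta=\log\Z_s-\log\Z_{s'}$. The pairs $(s,\mathcal T)$ and $(s',\mathcal T)$ have the same law. By Markov's inequality, both $\hZ/\Z_s$ and $\hZ/\Z_{s'}$ are within $1024\eps$ of one, except with probability $1/512$. Hence
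\begin{equation}\label{eq:delta}
\PP(|\Delta|>3072\,\eps)\le1/512 .
\end{equation}

\medskip
\noindent\textbf{Anticoncentration.} By the Paley--Zygmund inequality, any weighted sum $W$ of independent fair signs satisfies $\PP(W^2\ge\E W^2/4)\ge3/16$. Let $\Lambda=\{k:S_k^2\ge T/(4K)\}$. The data are within total variation distance $\lambda\sqrt T$ of fair signs, so $\PP(k\in\Lambda)\ge3/16-1/48=1/6$. Let $I=\{k:s_k\ne s_k'\}$, for which $\PP(k\in I\mid\mathcal T)=(1-u_k^2)/2$.

Suppose that $(T+n)\lambda^2\le K/24$. Then Eq.~\ref{eq:info} gives $\E|I\cap\Lambda|\ge K/24$. So, with probability at least $1/48$, we have $|I\cap\Lambda|\ge K/48$ and hence $\sum_{k\in I}S_k^2\ge T/192$. Given $\mathcal T$ and $I$, the signs $(s_k)_{k\in I}$ are independent and fair, and $\Delta=2\alpha\sum_{k\in I}s_kS_k$. With probability at least $(3/16)(1/48)=1/256$, therefore,
\[
|\Delta|\ge\lambda\sqrt{T/192}>3072\,\eps .
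\]
This contradicts Eq.~\ref{eq:delta}. Thus $n\ge K/(24\lambda^2)-T\ge K/(48\lambda^2)$, which proves (a).

\medskip
\noindent\textbf{Fixed Data.} Take $K=1$, $y=(1,\dots,1)$ and $\lambda=45000\,\eps/T$. Eq.~\ref{eq:delta} still holds, and now $\E u_1^2\le2n\lambda^2$. If $n\lambda^2\le1/4$, then $s\ne s'$ with probability at least $1/4$. In that case $|\Delta|=2\alpha T\ge90000\,\eps$, a contradiction. Hence $n\ge1/(4\lambda^2)$, which proves (b).
\end{proof}

\subsection*{A.5 Running Time}

\begin{lemma}\label{lem:finite}
Consider a chain with $K$ states and a known initial state. From each state, a simulator returns one of $m$ outcomes. The outcome determines the next state and a known observation density. For $\eps\le1$ there is a nonnegative unbiased likelihood estimator with $\err\le\eps/2$ that uses $O(K^2mT/\eps^2)$ calls and operations.
\end{lemma}

\begin{proof}
Store $n=\lceil100KmT/\eps^2\rceil$ independent outcomes for each state. Let $P$ be the true law of the outcome sequence $w=w_{1:T}$. Let $\tilde P$ and $Q$ be its laws when outcomes are drawn from the stores with and without replacement, respectively. Then $Q\ll\tilde P$. As in (F), the unused outcomes remain independent with their original laws, so $\E Q=P$.

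Compute the likelihood $\tilde\Z(y)$ under $\tilde P$ by the forward algorithm. If it is zero, return zero. Otherwise draw $w$ from its conditional law given $y$ under $\tilde P$ by backward sampling, and return $\hZ=\tilde\Z(y)Q(w)/\tilde P(w)$. These steps take $O(KmT)$ operations. Given the stores, the mean of $\hZ$ is the likelihood under $Q$. Hence $\hZ$ is unbiased.

Integrating out $y$ gives
\[
\err(\hZ)\le\E\|Q-\tilde P\|_1+\E\|\tilde P-P\|_1\le\E\|Q-P\|_1+2\E\|\tilde P-P\|_1 .
\]
The empirical law of $j$ independent draws from $m$ outcomes has expected $\chi^2$-divergence at most $m/j$ from the true law. Applying the chain rule to the unused outcomes gives $\E\KL(Q\|P)\le Tm/(n-T)\le2Tm/n$. Bounding the divergence at the current state by its sum over all states gives $\E\KL(\tilde P\|P)\le TKm/n$. By Pinsker's inequality, $\err(\hZ)\le5\sqrt{TKm/n}\le\eps/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:time}]
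\textbf{A Lattice Kernel Below the Gaussian.} Let $\varphi_v$ be the centered Gaussian density with covariance $vI$, and put $\zeta=\eps/(16T)=e^{-\ell}$. In one dimension, Poisson summation gives
\[
h\sum_{w\in h\mathbb Z}\varphi_v(w-a)=1+2\sum_{j\ge1}e^{-2\pi^2vj^2/h^2}\cos(2\pi ja/h).
\]
Take $h=c_D/\sqrt\ell$ with $c_D$ small. Then $h^D\sum_{w\in h\mathbb Z^D}\varphi_v(w-a)$ is within $\zeta$ of one for all $a\in\mathbb R^D$ and $v\in\{1/4,1/2\}$. Let $\mathcal W$ be the set of lattice points with $\|w\|_\infty\le R+C_D\sqrt\ell$, and define
\[
\kappa(w|\xi)=\frac{h^D\varphi_{1/2}(w-\xi)}{1+\zeta}\quad(w\in\mathcal W),\qquad k(u|\xi)=\sum_{w\in\mathcal W}\kappa(w|\xi)\varphi_{1/2}(u-w).
\]
The total mass of $\kappa(\cdot|\xi)$ is at most one. For large $C_D$, Gaussian tail bounds make it at least $1-3\zeta$ whenever $\|\xi\|_\infty\le R$. The identity
\[
\varphi_{1/2}(w-\xi)\,\varphi_{1/2}(u-w)=\varphi_1(u-\xi)\,\varphi_{1/4}\bigl(w-(u+\xi)/2\bigr)
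\]
shows that $k(u|\xi)\le\varphi_1(u-\xi)$ for all $u$ and $\xi$.

\medskip
\noindent\textbf{The Finite Part.} Let $\Z_{\rm lat}\le\Z$ be the likelihood obtained by using $k(\cdot|\xi_t)$ in place of the density of $(X_{t+1},Y_t)$ for $t=1,\dots,T$. It is the likelihood of the following finite chain. From state $z$, draw $X\sim\mathcal N(z,I/2)$, or use the initial law at the first step. Then draw $\xi\sim\G(X,\cdot)$ and $w=(z',v)\sim\kappa(\cdot|\xi)$. The next state is $z'$, and the observation has law $\mathcal N(v,I/2)$. The missing mass of $\kappa$ goes to an absorbing state that emits a symbol outside $\mathbb R^{d'}$.

With $J=R\sqrt\ell+\ell$, this chain has $K=O(J^d)$ states and $m=O(J^D)$ outcomes. Since $\kappa$ factorizes over coordinates, a transition takes one call and $O(J)$ operations. Lemma \ref{lem:finite} estimates $\Z_{\rm lat}$ without bias and with error at most $\eps/2$. The cost is $O(J^{2d+D+1}T/\eps^2)=O(J^{3D}T/\eps^2)$.

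\medskip
\noindent\textbf{The Remainder.} Simulate one path $(X^\circ_{1:T+1},\xi^\circ_{1:T})$ of the original model. Let $H_t^\circ$ be the last $d'$ coordinates of $\xi_t^\circ$, and put $u_t=(X^\circ_{t+1},y_t)$. Add to the estimate the quantity
\[
\prod_{t=1}^T\varphi_1(y_t-H_t^\circ)\,\Bigl(1-\prod_{t=1}^T\frac{k(u_t|\xi_t^\circ)}{\varphi_1(u_t-\xi_t^\circ)}\Bigr),
\]
which takes $O(mT)$ operations. It is nonnegative and has mean $\Z-\Z_{\rm lat}$, so the sum is unbiased. The integral of this mean over $y$ is the expectation of the bracket under the model. Separate the paths with $\max_t\|\xi_t\|_\infty>R$, and use $1-\prod_tb_t\le\sum_t(1-b_t)$ on the others. This bounds the integral by $\eps/16+3T\zeta=\eps/4$. The remainder therefore adds at most $\eps/2$ to the error.
\end{proof}

\subsection*{A.6 Posterior Inference}

\begin{proof}[Proof of Corollary \ref{cor}]
(a) Let $Q_\theta$ be the law of $W=\hZ_\theta/\Z_\theta$. PMMH is a Metropolis--Hastings chain with invariant law $\mathcal P(d\theta)\,wQ_\theta(dw)$, whose first marginal is $\mathcal P$ by unbiasedness \citep{ar}. Start both chains from the same $\theta$, and use the same proposals and uniform variables until they separate.

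For a proposal density $k$, put $b=\mathcal P(\theta)k(\theta,\theta')$ and $b'=\mathcal P(\theta')k(\theta',\theta)$. At stationarity, the PMMH decision differs from the exact decision at the same $(\theta,\theta')$ with probability
\[
\iint\E\bigl|\min\{bW,b'W'\}-W\min\{b,b'\}\bigr|\,d\theta\,d\theta',
\]
where $W\sim Q_\theta$ and $W'\sim Q_{\theta'}$ are independent. The absolute difference is at most $2b|W-1|+b'|W'-1|$. So the probability is at most $3\int\mathcal P(\theta)\E|W-1|\,d\theta$. Its average over the data is $3\int\pi(\theta)\err(\hZ_\theta)\,d\theta\le3\eps$. A union bound over $n$ iterations proves the claim.

(b) Given the pools, the target is proportional to $\pi(\theta)\tilde\Z_\theta(y)$, where $\tilde\Z_\theta=\E[\hZ_T\mid\D]$. Its total variation distance from $\mathcal P$, taken to be one if it cannot be normalized, is at most
\[
\frac{\int\pi(\theta)|\tilde\Z_\theta(y)-\Z_\theta(y)|\,d\theta}{\int\pi(\theta)\Z_\theta(y)\,d\theta}.
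\]
The denominator is the density of the data. Averaging over the data and the pools, Jensen's inequality and the bound on $\err(\hZ_T)$ give at most $\eps$.
\end{proof}

\begin{thebibliography}{99}
\bibitem[Andrieu et al.(2010)]{adh} C. Andrieu, A. Doucet and R. Holenstein. Particle Markov chain Monte Carlo methods. \emph{J. R. Stat. Soc. B} 72, 2010.
\bibitem[Andrieu and Roberts(2009)]{ar} C. Andrieu and G. O. Roberts. The pseudo-marginal approach for efficient Monte Carlo computations. \emph{Ann. Statist.} 37, 2009.
\bibitem[Beaumont(2003)]{beaumont} M. A. Beaumont. Estimation of population growth or decline in genetically monitored populations. \emph{Genetics} 164, 2003.
\bibitem[B\'erard et al.(2014)]{berard} J. B\'erard, P. Del Moral and A. Doucet. A lognormal central limit theorem for particle approximations of normalizing constants. \emph{Electron. J. Probab.} 19, 2014.
\bibitem[Blanc(2023)]{blanc} G. Blanc. Subsampling suffices for adaptive data analysis. arXiv:2302.08661, 2023.
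\bibitem[C\'erou et al.(2011)]{cerou} F. C\'erou, P. Del Moral and A. Guyader. A nonasymptotic theorem for unnormalized Feynman--Kac particle models. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 47, 2011.
\bibitem[Del Moral(2004)]{delmoral} P. Del Moral. \emph{Feynman--Kac Formulae}. Springer, 2004.
\bibitem[Deligiannidis et al.(2018)]{ddp} G. Deligiannidis, A. Doucet and M. K. Pitt. The correlated pseudo-marginal method. \emph{J. R. Stat. Soc. B} 80, 2018. arXiv:1511.04992.
\bibitem[Doucet et al.(2015)]{doucet} A. Doucet, M. K. Pitt, G. Deligiannidis and R. Kohn. Efficient implementation of Markov chain Monte Carlo when using an unbiased likelihood estimator. \emph{Biometrika} 102, 2015.
\bibitem[Gerber and Chopin(2015)]{gerber} M. Gerber and N. Chopin. Sequential quasi Monte Carlo. \emph{J. R. Stat. Soc. B} 77, 2015.
\bibitem[Gordon et al.(1993)]{gordon} N. J. Gordon, D. J. Salmond and A. F. M. Smith. Novel approach to nonlinear/non-Gaussian Bayesian state estimation. \emph{IEE Proc. F} 140, 1993.
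\bibitem[Hoeffding(1948)]{hoeffding} W. Hoeffding. A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.} 19, 1948.
\bibitem[Karamanis and Seljak(2024)]{ks} M. Karamanis and U. Seljak. Persistent sampling: enhancing the efficiency of sequential Monte Carlo. arXiv:2407.20722, 2024.
\bibitem[Kitagawa(1987)]{kitagawa} G. Kitagawa. Non-Gaussian state-space modeling of nonstationary time series. \emph{J. Amer. Statist. Assoc.} 82, 1987.
\bibitem[Lee et al.(2019)]{ltz} A. Lee, S. Tiberi and G. Zanella. Unbiased approximations of products of expectations. \emph{Biometrika} 106, 2019. arXiv:1709.01002.
\bibitem[Rust(1997)]{rust} J. Rust. Using randomization to break the curse of dimensionality. \emph{Econometrica} 65, 1997.
\bibitem[Whiteley and Lee(2014)]{whiteley} N. Whiteley and A. Lee. Twisted particle filters. \emph{Ann. Statist.} 42, 2014.
\bibitem[Y{\i}ld{\i}r{\i}m et al.(2018)]{yildirim} S. Y{\i}ld{\i}r{\i}m, C. Andrieu and A. Doucet. Scalable Monte Carlo inference for state-space models. arXiv:1809.02527, 2018.
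\end{thebibliography}

\end{document}
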